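# Gradient descent can converge to strict saddles for every rational step size: sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Muşat and Boumal proved that gradient descent on a $C^2$ cost, with a constant step size or a stabilized Armijo line-search, avoids strict saddles for almost every (initial) step size. The step sizes one can store are rational, so the exceptional null set might contain them all. We determine how much smoothness prevents this.

Take a coercive $C^k$ cost on $\mathbb R^n$, $k\ge3$, and a random initial point in a ball. The failing initial step sizes of the line-search, in any bounded range, have upper box dimension at most $n/(k-2)$. Conversely, any countable set of smaller dimension in a compact subinterval of $(0,\infty)$ can be made to fail. Hence, for $n\ge2$, the good step sizes contain an open set of full measure if $k=n+2$, while all rationals in an interval can fail if $k=n+1$.

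For $n\ge3$, an $L$-Lipschitz gradient and constant steps below $2/L$, there is a second threshold. All rationals in an interval can fail *with probability one* for a coercive $C^n$ cost, but not for a coercive $C^{n+1}$ cost. Finally, we construct a $C^\infty$ function on the plane, unbounded below, on which both methods converge to a strict saddle for every rational step size and every initial point.

## 1 Introduction

A strict saddle of a $C^2$ function $f\colon\mathbb R^n\to\mathbb R$ is a critical point at which $\nabla^2f$ has a negative eigenvalue. Gradient descent (GD) iterates the map
$$g_\alpha(x)=x-\alpha\nabla f(x).$$
If $\nabla f$ is $L$-Lipschitz, then for *every* $\alpha<1/L$ only a null set of initial points leads to a strict saddle (Lee et al., 2016; Panageas and Piliouras, 2017).

Muşat and Boumal (2025) removed both the Lipschitz assumption and the bound on the step size, and they covered a backtracking line-search as well. In exchange, their conclusion holds for *almost every* step size. They show by example that one step size can fail, and observe that a perturbation of it then succeeds.

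This remedy draws the step size from a continuous distribution. A user who perturbs the step size with finitely many random bits stays in a null set, about which the theorem says nothing. This suggests the following question:

> *Can "almost every step size" be improved to "most step sizes with finitely many digits"?*

For coercive costs and $n\ge2$, the answer is yes in the class $C^{n+2}$ and no in the class $C^{n+1}$. Throughout, only the step size is discretized. The iterates are computed exactly.

### 1.1 Bad step sizes of a coercive cost function

The *stabilized line-search* of Muşat and Boumal (2025, Alg. 1) has parameters $\bar\alpha,\varepsilon>0$ and $\tau,r\in(0,1)$. It sets $x_{t+1}=g_{\alpha_t}(x_t)$, where $\alpha_t$ is the first of the numbers $\alpha=\hat\alpha,\tau\hat\alpha,\tau^2\hat\alpha,\dots$ such that
$$f(x_t)-f(g_\alpha(x_t))\ge r\alpha\|\nabla f(x_t)\|^2. \tag{1}$$
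The first trial is $\hat\alpha=\bar\alpha$ if $t=0$ or $\|\nabla f(x_t)\|\ge\varepsilon$, and $\hat\alpha=\alpha_{t-1}$ otherwise.

If $\nabla f$ is $L$-Lipschitz, then
$$f(x)-f(g_\alpha(x))\ge\alpha(1-\alpha L/2)\|\nabla f(x)\|^2. \tag{2}$$
Thus GD with a constant step size $\bar\alpha<2/L$ is the special case $r\le1-\bar\alpha L/2$.

**Definition 1.** Draw $x_0$ uniformly from the closed unit ball $\mathbb B$. With all other parameters fixed, let $P(\alpha)$ be the probability that the method with (initial) step size $\alpha$ converges to a strict saddle. We call $\alpha$ *bad* if $P(\alpha)>0$.

The choice of ball is immaterial, because replacing $f$ by $\varrho^{-2}f(c+\varrho\,\cdot)$ preserves Hessians and step sizes (and rescales $\varepsilon$).

For a bounded set $A\subset\mathbb R$, let $N(A,\eta)$ be the least number of intervals of length $\eta$ that cover $A$. The *upper box dimension* of $A$ is
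$$\dim A=\limsup_{\eta\to0}\frac{\log N(A,\eta)}{\log(1/\eta)}\le1.$$
We say $f$ is *coercive* if its sublevel sets are bounded. The smoothness index $k$ is always an integer.

**Theorem 1.** *Let $f\colon\mathbb R^n\to\mathbb R$ be coercive and $C^k$, with $k\ge3$. Fix $\tau,r\in(0,1)$ and $\varepsilon,b>0$. The set $E$ of bad initial step sizes of the stabilized line-search in $(0,b]$ satisfies*
$$N(E,\eta)=o\big(\eta^{-n/(k-2)}\big)\qquad\text{as }\eta\to0.$$
*In particular, if $k\ge n+2$, the closure of $E$ has measure zero, and the proportion of bad step sizes among the multiples of $2^{-m}$ in $(0,b]$ tends to zero as $m\to\infty$.*

Neither the exponent nor the threshold can be improved.

**Theorem 2.**

*(a) Let $k\ge3$. Let $A$ be a countable subset of a compact interval in $(0,\infty)$ with $\dim A<n/(k-2)$. There is a coercive $C^k$ function on $\mathbb R^n$, with Lipschitz gradient, for which every element of $A$ is bad. This holds both for GD with constant step size and for the stabilized line-search with any $\tau,r,\varepsilon$. If $n\ge2$ and $k=n+1$, one may take for $A$ all rationals of the interval.*

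*(b) For $n\ge2$, there are a coercive $C^{n+1}$ function on $\mathbb R^n$ with $L$-Lipschitz gradient and an interval $I\subset(1/L,2/L)$ of positive length such that every rational in $I$ is a bad constant step size.*

*In both parts, for each of these step sizes, a nonempty open set of initial points reaches a nondegenerate strict saddle in one iteration.*

### 1.2 Proof ideas

A run is captured with positive probability only if it can meet a set of positive measure on which $\mathrm Dg_\alpha$ is singular. On such a set, the Hessian has the constant eigenvalue $1/\alpha$. Differentiating at a density point shows that $1/\alpha$ is a critical value of the Rayleigh quotient
$$(x,v)\mapsto v^\top\nabla^2f(x)v,\qquad (x,v)\in\mathbb R^n\times\mathbb S^{n-1}.$$
The classical Morse–Sard theorem would require $k\ge2n+1$. However, the quotient is polynomial in $v$. Yomdin's quantitative method then charges only for the $n$ variables $x$, which yields Theorem 1.

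For the converse, we adapt Whitney's counterexample to Sard's theorem so that the Hessian has a plateau at each prescribed value. On its plateau, $g_\alpha$ is constant, and we place a saddle at the image point.

### 1.3 A second threshold for the probability of failure

The plateaus in Theorem 2 are small, and so are the failure probabilities they produce. With $n+1$ derivatives, this is unavoidable.

**Theorem 3.** *Let $n\ge2$, and let $f\colon\mathbb R^n\to\mathbb R$ be coercive and $C^{n+1}$ with $L$-Lipschitz gradient. For GD with constant step size and every $\delta>0$, the set $\{\alpha\in(0,2/L):P(\alpha)\ge\delta\}$ is nowhere dense.*

With one derivative fewer, failure can be certain.

**Theorem 4.** *Let $n\ge3$. There are a coercive $C^n$ function on $\mathbb R^n$ with $L$-Lipschitz gradient and an interval $I\subset(1/L,2/L)$ of positive length with the following property. For every rational $\alpha\in I$ and every $x_0\in\mathbb B$, GD with constant step size $\alpha$ converges to a strict saddle.*

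The threshold drops by one because likely capture, for a dense set of step sizes, has to occur late in the run, where the gradient is small. Critical points with nonzero Hessian lie locally in hypersurfaces, so only $n-1$ variables are available.

The table summarizes the worst case for constant step sizes below $2/L$ and coercive costs with $L$-Lipschitz gradient, when $n\ge3$.

| Class | What can happen | What is guaranteed |
|---|---|---|
| $C^n$ | $P=1$ at all rationals of an interval | $P=0$ almost everywhere (Muşat and Boumal, 2025) |
| $C^{n+1}$ | $P>0$ at all rationals of an interval | $\{P\ge\delta\}$ is nowhere dense for each $\delta>0$ |
| $C^{n+2}$ | $\{P>0\}$ is infinite | $P=0$ on an open set of full measure |

### 1.4 The role of coercivity

If coercivity is dropped, no amount of smoothness is enough.

**Theorem 5.** *Let $A\subset(0,\infty)$ be countable and nonempty, for example the positive rationals. There is a $C^\infty$ function $f\colon\mathbb R^2\to\mathbb R$, unbounded below, with these properties.*

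*(a) For every $\alpha\in A$ and every initial point, GD with constant step size $\alpha$ converges to a strict saddle. So does the stabilized line-search with $\bar\alpha=\alpha$ and any $\tau,r,\varepsilon$.*

*(b) For every positive $\alpha\notin A$, GD with constant step size $\alpha$ converges to a strict saddle only from a null set.*

*(c) If $A\subset(1/L,\infty)$, then $\nabla f$ can be taken $L$-Lipschitz.*

### 1.5 Related work

**Saddle avoidance with large steps.** The standard argument combines the center-stable manifold theorem with a pullback of null sets (Lee et al., 2019). Schaeffer and McCalla (2020) reach step sizes up to $2/L$ under a nondegeneracy assumption. Muşat and Boumal (2025) treat almost every step size, and their later paper (2026) does so for several step-size schedules. Crăciun and Ghoshdastidar (2025) study the pullback property for neural networks with piecewise analytic activations. Bolte, Le and Pauwels (2026) prove that a *definable* $C^2$ cost has only finitely many bad constant step sizes.

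**Counterexamples.** Schaeffer and McCalla (2020, Ex. 2.3) and Muşat and Boumal (2025, §2.1) give costs with a bad step size. Their mechanism, the collapse of an open set by $g_\alpha$, is the one used here. We know of no earlier result relating the size of the exceptional set to the dimension and the order of differentiability.

**Critical values.** The role of smoothness in Sard's theorem goes back to Whitney (1935), Morse (1939) and Sard (1942). Bounds on the box dimension of critical values, obtained by Taylor approximation on a grid, are due to Yomdin (1983). Functions with prescribed critical values are studied there and by Bates and Norton (1996). Proposition 2 and Lemma 2 adapt these techniques to Hessian eigenvalues.

**Long valleys.** Bounded gradient trajectories of infinite length appear in Curry (1944) and Absil, Mahony and Andrews (2005). Du et al. (2017) slow GD down with a chain of saddles. The proof of Theorem 4 draws on both ideas.

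## 2 Capture requires a critical eigenvalue

For a $C^2$ cost, write $H=\nabla^2f$ and
$$\Sigma_\alpha=\{x:\det(\mathrm{Id}-\alpha H(x))=0\}.$$
We use the following known facts. The first rests on the center-stable manifold theorem of Hirsch, Pugh and Shub (1977, Thm. 5.1).

**Theorem 6** (Muşat and Boumal, 2025, §§2–4). *Let $f\colon\mathbb R^n\to\mathbb R$ be $C^2$.*

*(a) For each $\alpha>0$, there is a null set $W_\alpha$ that meets every orbit of $g_\alpha$ converging to a strict saddle.*

*(b) If $\Sigma_\alpha$ is null, the initial points of such orbits form a null set. Moreover, $\Sigma_\alpha$ is null for almost every $\alpha$.*

*(c) If a run of the stabilized line-search converges to a strict saddle, its step sizes are eventually constant.*

In the rest of this section, $f$ is $C^k$ with $k\ge3$.

**Definition 2.** We call $(x,\lambda)$ a *critical pair* if some unit vector $v$ satisfies
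$$H(x)v=\lambda v\qquad\text{and}\qquad v^\top\partial_iH(x)v=0\quad\text{for }i=1,\dots,n.$$
Let $\mathcal C_\alpha\subset\Sigma_\alpha$ be the set of $x$ such that $(x,1/\alpha)$ is a critical pair. For $X\subset\mathbb R^n$, let $\Lambda(X)$ be the set of $\lambda$ that form a critical pair with some $x\in X$.

Since the unit sphere is compact, the set of critical pairs is closed. In particular, $\Lambda(X)$ is compact when $X$ is.

### 2.1 A refined avoidance statement

**Proposition 1.** *Consider either method, with any fixed parameters. For almost every $x_0$, if the run converges to a strict saddle, then $x_t\in\mathcal C_{\alpha_t}$ for some $t$.*

The proof needs a lemma, which allows for multiple eigenvalues.

**Lemma 1.** *For every $\alpha>0$, the set $\Sigma_\alpha\setminus\mathcal C_\alpha$ is null.*

*Proof.* Put $\lambda=1/\alpha$. For $1\le m\le n$, let $S_m$ be the Borel set where $\lambda$ is an eigenvalue of $H$ of multiplicity exactly $m$. By Lebesgue's density theorem, it suffices to show that every $x\in S_m$ that is a density point of $S_m$ belongs to $\mathcal C_\alpha$.

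Fix a unit vector $v\in\ker(H(x)-\lambda)$ and an index $i$. By density, there are points $x_l\in S_m\setminus\{x\}$ tending to $x$ such that $(x_l-x)/\|x_l-x\|$ tends to the $i$th coordinate vector.

Any subsequential limit of the $m$-dimensional spaces $\ker(H(x_l)-\lambda)$ is contained in $\ker(H(x)-\lambda)$, hence equal to it. We can therefore choose $v_l\in\ker(H(x_l)-\lambda)$ with $v_l\to v$. By symmetry of $H(x)$,
$$v^\top\big(H(x_l)-H(x)\big)v_l=\lambda v^\top v_l-\lambda v^\top v_l=0.$$
Divide by $\|x_l-x\|$ and let $l\to\infty$ to get $v^\top\partial_iH(x)v=0$. ∎

*Proof of Proposition 1.* Off $\Sigma_\alpha$, the map $g_\alpha$ is a local diffeomorphism. With Lemma 1, this shows that $g_\alpha^{-1}(Y)\setminus\mathcal C_\alpha$ is null whenever $Y$ is null.

Let $\alpha$ range over the countably many step sizes the method can use, and define the null sets
$$Y_0=\bigcup_\alpha W_\alpha,\qquad Y_{m+1}=\bigcup_\alpha\big(g_\alpha^{-1}(Y_m)\setminus\mathcal C_\alpha\big).$$
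By Theorem 6(a,c), a run converging to a strict saddle has $x_m\in Y_0$ for some $m$. If also $x_t\notin\mathcal C_{\alpha_t}$ for all $t$, then $x_0\in Y_m$. ∎

### 2.2 Counting critical eigenvalues

**Theorem 7** (Yomdin, 1983; see also Yomdin and Comte, 2004, Ch. 1). *Let $\Psi$ be a real polynomial on $\mathbb R^m$ and let $\varrho,\gamma>0$. The set*
$$\{\Psi(w):\|w\|\le\varrho,\ \|\nabla\Psi(w)\|\le\gamma\}$$
*can be covered by $C$ intervals of length $\gamma\varrho$, where $C$ depends only on $m$ and on a bound for the degree of $\Psi$.*

**Proposition 2.** *Let $d\ge1$. Let $X\subset\mathbb R^n$ be a compact set that can be covered by $O(\delta^{-d})$ cubes of side $\delta$ as $\delta\to0$. Then*
$$N(\Lambda(X),\eta)=o\big(\eta^{-d/(k-2)}\big).$$
*In particular, $\Lambda(X)$ is null if $k\ge d+2$.*

*Proof.* Consider a cube of side $\delta\le1$ and center $c$ that meets $X$. Let $T$ be the Taylor polynomial of $H$ at $c$ of degree $k-2$. The derivatives of $H$ of that order are uniformly continuous on bounded sets. Hence there is $\gamma=\gamma(\delta)=o(\delta^{k-2})$, independent of the cube, such that on the cube
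$$\|H-T\|\le\gamma,\qquad\delta\,\|\partial_iH-\partial_iT\|\le\gamma.$$
Define a polynomial of degree at most $k$ in $2n+1$ variables by
$$\Psi(z,v,\mu)=\mu+v^\top\big(T(c+\delta z)-\mu\,\mathrm{Id}\big)v.$$

Let $(x,\lambda)$ be a critical pair with unit vector $v$, where $x=c+\delta z$ lies in the cube. At the point $(z,v,\lambda)$,
$$\Psi-\lambda=v^\top(T-H)(x)v,\qquad \partial_\mu\Psi=0,$$
$$\nabla_v\Psi=2(T-H)(x)v,\qquad \partial_{z_i}\Psi=\delta\,v^\top(\partial_iT-\partial_iH)(x)v.$$
All these quantities are $O(\gamma)$, and $\|(z,v,\lambda)\|$ is bounded independently of the cube. By Theorem 7, the values $\lambda$ arising from one cube lie in $O(1)$ intervals of length $\gamma$.

Summing over cubes gives $N(\Lambda(X),\gamma(\delta))\le C\delta^{-d}$. Given $\kappa>0$, define $\delta$ by $\eta=\kappa\delta^{k-2}$. For small $\eta$ we have $\gamma(\delta)\le\eta$, so
$$N(\Lambda(X),\eta)\le C(\kappa/\eta)^{d/(k-2)}.$$
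Since $\kappa$ is arbitrary, the estimate follows. The last claim holds because $\Lambda(X)$ has measure at most $\eta N(\Lambda(X),\eta)$. ∎

## 3 Guarantees for coercive cost functions

In this section, $X=\{f\le\max_{\mathbb B}f\}$. This set is compact, and by (1) or (2) it contains all runs under consideration.

### 3.1 The set of bad step sizes

*Proof of Theorem 1.* Let $\bar\alpha\in E$. By Proposition 1, there is $i\ge0$ such that $\lambda=1/(\tau^i\bar\alpha)$ belongs to $\Lambda(X)$. Since $\lambda\ge\tau^{-i}/b$ and $\Lambda(X)$ is bounded, only finitely many $i$ can occur.

Thus $E$ is covered by finitely many images of $\Lambda(X)\cap[1/b,\infty)$ under the Lipschitz maps $\lambda\mapsto\tau^{-i}/\lambda$. Proposition 2 with $d=n$ gives the bound on $N(E,\eta)$.

Finally, the closure of $E$ has measure at most $\eta N(E,\eta)$, and $E$ contains at most $2N(E,2^{-m})$ multiples of $2^{-m}$. ∎

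### 3.2 The probability of failure

*Proof of Theorem 3.* We first remove three meager sets of step sizes from $(0,2/L)$.

First, consider the compact set
$$X_0=\{x\in X:\nabla f(x)=0,\ \|H(x)\|\ge L/2\}.$$
At each point of $X_0$, some $\partial_if$ has nonzero gradient. Near that point, $X_0$ lies in the $C^1$ hypersurface $\{\partial_if=0\}$. Hence $X_0$ can be covered by $O(\delta^{-(n-1)})$ cubes of side $\delta$, and $\Lambda(X_0)$ is a compact null set by Proposition 2. Remove the nowhere dense set of $\alpha$ with $1/\alpha\in\Lambda(X_0)$.

Second, the set $\{(x,\alpha):x\in\Sigma_\alpha\cap X\}$ is closed. By Fatou's lemma, the measure of $\Sigma_\alpha\cap X$ is upper semicontinuous in $\alpha$. It vanishes almost everywhere by Theorem 6(b). The set where it is positive is therefore a countable union of closed null sets. Remove it.

Third, put $\Phi_t(\alpha)=\mathbb E\,f(g_\alpha^t(x_0))$. These continuous functions decrease to a finite limit $\Phi(\alpha)$. By Baire's theorem on pointwise limits, the discontinuity points of $\Phi$ form a meager set. Remove them.

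The remaining step sizes are dense. It suffices to show that $P(\alpha_0)=0$ and $P(\alpha)\to0$ as $\alpha\to\alpha_0$ for each remaining $\alpha_0$.

There is $\gamma>0$ such that $\|\nabla f\|\ge\gamma$ on $\mathcal C_\alpha\cap X$ for all $\alpha$ in a neighborhood of $\alpha_0$. Otherwise, compactness would give a critical pair $(x,1/\alpha_0)$ with $x\in X$ and $\nabla f(x)=0$. Since $1/\alpha_0>L/2$, this would put $1/\alpha_0$ in $\Lambda(X_0)$.

By (2), a step from a point of $\mathcal C_\alpha\cap X$ therefore lowers $f$ by at least some $c>0$, uniformly for $\alpha$ near $\alpha_0$. For any integer $T$, Proposition 1 and Markov's inequality give
$$P(\alpha)\le\Pr\big[g_\alpha^t(x_0)\in\Sigma_\alpha\text{ for some }t<T\big]+\frac{\Phi_T(\alpha)-\Phi(\alpha)}{c}.$$

The event in the first term is closed in $(x_0,\alpha)$, so its probability is upper semicontinuous in $\alpha$. That probability is zero at $\alpha_0$. Indeed, $\Sigma_{\alpha_0}\cap X$ is null, so the map $g_{\alpha_0}\colon X\to X$ pulls null sets back to null sets.

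Hence both $P(\alpha_0)$ and $\limsup_{\alpha\to\alpha_0}P(\alpha)$ are at most $(\Phi_T(\alpha_0)-\Phi(\alpha_0))/c$. Let $T\to\infty$. ∎

## 4 Prescribing the bad step sizes

All our examples use one cutoff. Fix an even $C^\infty$ function $\omega\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-R,R)$, is nonincreasing and real analytic on $(1,R)$, and satisfies $|t\omega'(t)|\le1/4$. To obtain it, evaluate the usual smooth step function at $\log|t|/\log R$, with $R$ large. Put
$$q(y)=\int_0^yt\,\omega(t)\,\mathrm dt.$$
Then $q$ is even, equals $y^2/2$ on $[-1,1]$, and is constant for $|y|\ge R$. Also $yq'(y)\ge0$ and $|q''|\le1$.

### 4.1 Hessians with prescribed plateaus

**Lemma 2.** *Let $1\le d\le n$ and $k\ge3$, and let $Q$ be a quadratic form on $\mathbb R^n$. Let $\Lambda=\{\lambda_1,\lambda_2,\dots\}\subset\mathbb R$ be bounded (repetitions are allowed), with $\dim\Lambda<d/(k-2)$. There are a $C^k$ function $h$ supported in the open unit ball and distinct points $p_j\in\mathbb R^d\times\{0\}$ in that ball such that:*

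*(a) $\nabla^2h=\lambda_j\nabla^2Q$ near $p_j$.*

*(b) The set $Z$ of subsequential limits of $(p_j)$ is null and contains no $p_j$. The compact set $Z\cup\{p_j\}_j$ is totally disconnected.*

*(c) If $d=n-1$ and $Q=y^2/2$, where $y$ is the last coordinate, then $h$ is even in $y$, vanishes on $\{y=0\}$, and equals $\lambda_jy^2/2$ near $p_j$.*

*Proof.* Choose $\nu>k-2$ and $D$ with $\dim\Lambda<D<d/\nu$. Let $\rho$ be the reciprocal of an integer, so small that $4^d\rho^{d/\nu-D}<1$.

*A tree.* The root has level $0$. The nodes of level $m\ge1$ are the intervals $[i\rho^m,(i+1)\rho^m)$, $i\in\mathbb Z$, that meet $\Lambda$, ordered by inclusion. In addition, for each $j$, attach a leaf $u_j$ of level $j+1$ to the interval of level $j$ containing $\lambda_j$. Level $m$ then has $O(\rho^{-mD})$ nodes. Write $m(u)$ for the level of $u$.

Label the root by $0$, each interval by its left endpoint, and $u_j$ by $\lambda_j$. Let $c_u$ be the label of $u$ minus the label of its parent. Then $|c_u|=O(\rho^{m(u)})$.

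*Nested cubes.* Define $\ell_u>0$ by
$$\ell_u^d=\sum_v4^{d(m(v)-m(u))}\rho^{m(v)d/\nu},$$
where $v$ ranges over $u$ and its descendants. The sum is finite by the choice of $\rho$, and
$$\ell_u\ge\rho^{m(u)/\nu},\qquad\sum_{v\text{ child of }u}(4\ell_v)^d\le\ell_u^d. \tag{3}$$

We assign to each node a closed cube $K_u\subset\mathbb R^n$ of side $\ell_u$ with center $p_u\in\mathbb R^d\times\{0\}$. The root is centered at the origin. Given $K_u$, round $2\ell_v$ up to the nearest number $2^{-i}\ell_u$ for each child $v$. The result is less than $4\ell_v$.

By (3), the $d$-dimensional cubes with these rounded sides have total volume at most $\ell_u^d$. Placed largest first, they fit as non-overlapping dyadic subcubes of $K_u\cap(\mathbb R^d\times\{0\})$. Take their centers as the points $p_v$. The open cubes of $\mathbb R^n$ with centers $p_v$ and sides $2\ell_v$ are then disjoint and contained in $K_u$.

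*The function.* Let $\chi$ be smooth, even in each coordinate, equal to $1$ on $[-\frac12,\frac12]^n$ and supported in $(-1,1)^n$. Put
$$h_m(x)=\sum_{m(u)=m}c_u\,\chi\Big(\frac{x-p_u}{\ell_u}\Big)Q(x-p_u),\qquad h=\sum_{m\ge1}h_m.$$
The terms of $h_m$ have disjoint supports. The derivatives of order $i\le k$ of the term indexed by $u$ are $O(|c_u|\ell_u^{2-i})$. By (3),
$$\|h_m\|_{C^k}=O\big(\rho^{m(1-(k-2)/\nu)}\big),$$
so $h$ is $C^k$.

Set $p_j=p_{u_j}$. On $K_{u_j}$, only $u_j$ and its ancestors contribute to $h$. Their cutoffs equal $1$ there, and their coefficients sum to $\lambda_j$. This proves (a) and (c).

For every $m$, the set $Z$ lies in the union of the cubes of level $m$. These are finitely many disjoint closed cubes, and (3) gives $\sum_{m(u)=m}\ell_u^d=O(4^{-dm})$. They contain $p_j$ exactly when $j+1\ge m$. This proves (b).

Finally, replace $h$ by $t^{-2}h(t\,\cdot)$ with $t$ large, to bring the root cube inside the unit ball. ∎

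### 4.2 Placing the saddles

The plateaus collapse to points, and we need room for a saddle around each of these points.

**Lemma 3.** *Let $F\colon\mathbb R^n\to\mathbb R$ be $C^k$ with $k\ge3$. Let $p_j$ be distinct points of the open unit ball that satisfy Lemma 2(b). Suppose $\nabla^2F=\mathrm{Id}/a_j$ near $p_j$, where $0<a_j\le b$. Suppose also that $F$ is constant on a bounded open set $O$, disjoint from $\mathbb B$, that contains all the points*
$$\xi_j=p_j-a_j\nabla F(p_j).$$
*Then $F$ has compactly supported perturbations $f$, arbitrarily close to it in $C^k$, such that each $g_{a_j}$ maps a neighborhood of $p_j$ to a nondegenerate strict saddle of $f$.*

*Proof.* The map $G(x)=x-\nabla F(x)/\partial_1^2F(x)$ is $C^1$ on the open set $\{\partial_1^2F>0\}$. This set contains $Z$, because $\partial_1^2F\ge1/b$ on $Z$ by continuity. Thus $G(Z)$ is null. As $\xi_j=G(p_j)$, the set $G(Z)$ contains every subsequential limit of $(\xi_j)$.

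Choose smooth cutoffs $\chi_j$, equal to $1$ near $p_j$, with disjoint supports in $\mathbb B$. Choose vectors $e_j\to0$, as small as we wish, such that the points $x_j^*=\xi_j-a_je_j$ are distinct and lie in $O\setminus G(Z)$.

No $x_j^*$ is a subsequential limit of $(x_i^*)_i$. Hence there are disjoint balls $V_j\subset O$ centered at the $x_j^*$. Let $\psi_j$ be a smooth function supported in $V_j$ with a nondegenerate strict saddle at $x_j^*$, and set
$$f=F+\sum_j\chi_j\langle e_j,\cdot\rangle+\sum_j\psi_j.$$
If the $e_j$ and $\psi_j$ are small enough, both series converge in $C^k$ and are as small as desired. Near $p_j$, the map $g_{a_j}$ has zero differential and takes the value $x_j^*$. ∎

*Proof of Theorem 2.* (a) Write $A=\{a_1,a_2,\dots\}\subset[b_0,b]$ with $b_0>0$. The reciprocals $\lambda_j=1/a_j$ form a set of the same dimension. Apply Lemma 2 with $d=n$ and $Q=\|x\|^2/2$.

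Fix a unit vector $e$. For $M$ large, the points $p_j+a_jMe-a_j\nabla h(p_j)$ lie in a bounded open set $O\subset\{\langle e,x\rangle>2\}$. Let $f_0$ be a smooth function equal to $-M\langle e,x\rangle$ on $\mathbb B$, to a constant $-C$ on $O$, and to $\|x\|^2$ outside a large ball.

Apply Lemma 3 to $F=f_0+h$, with $\|f-F\|_{C^k}\le1$. The function $f$ is coercive and has a Lipschitz gradient. On $\mathbb B$, its values and gradient are bounded independently of $C$. For $C$ large, therefore,
$$f(x)-f(x_j^*)\ge b\|\nabla f(x)\|^2\qquad\text{for all }x\in\mathbb B\text{ and all }j.$$
So the trial step $a_j$ passes the test (1) near $p_j$ for every $r$, and the run stops at $x_j^*$.

If $k=n+1\ge3$, then $n/(k-2)>1$, and the assumption on $\dim A$ holds automatically.

(b) Apply Lemma 2 with $d=n$, $k=n+1$, $Q=\|x\|^2/2$ and $\Lambda=\mathbb Q\cap[0,1]$. Fix $c$ with $\|c\|=R+2$ and put
$$f_0(x)=\tfrac12\|x-c\|^2-q(\|x-c\|).$$
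This function is coercive. It vanishes on the open unit ball $O$ around $c$, and its gradient on $\mathbb B$ is $x-c$. With $t=\|x-c\|$, its Hessian eigenvalues are $1-\omega(t)$ and $1-\omega(t)-t\omega'(t)$, which lie in $[0,5/4]$.

Let $F=f_0+\kappa h$, with $\kappa\in(0,1/4]$ rational. The numbers $a_j=1/(1+\kappa\lambda_j)$ are exactly the rationals of $I=[1/(1+\kappa),1]$. Moreover,
$$\xi_j-c=(1-a_j)(p_j-c)-a_j\kappa\nabla h(p_j)=O(\kappa)$$
uniformly in $j$. For small $\kappa$, Lemma 3 therefore applies and gives $f$ with $\|\nabla^2f\|\le L:=3/2$. Finally, $I\subset(2/3,4/3)$. ∎

**Remark 1.** The exponent in Theorem 1 is also optimal for counting binary step sizes. Let $0<D<\min\{1,n/(k-2)\}$. Let $A$ consist of the dyadic rationals in $[1,2)$ whose nonzero digits after the point occur only at positions $\lceil j/D\rceil$, $j\ge1$. Then $\dim A=D$. Theorem 2(a) gives a single $C^k$ cost for which at least $2^{\lfloor Dm\rfloor}$ multiples of $2^{-m}$ are bad, for every $m$.

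**Remark 2.** The proof of Theorem 2(b) works for any $k\ge3$ if we take $\Lambda=\{2^{-j}\}_j$, which has dimension zero. This gives infinitely many bad step sizes below $2/L$, as stated in the table.

## 5 Failure from every initial point: the plane

We build a slope that descends in the $x$ direction and is symmetric in $y$. A *trough* of transverse curvature $1/a$ sends any run with step size $a$ exactly onto the axis $y=0$. A *bump* further downhill then stops every run on the axis.

To define the bump, let $\beta(u)=\exp(-u^2/(1-u^2))$ for $|u|<1$, and $\beta(u)=0$ otherwise. On $(-1,1)$ we have $\beta''=(6u^4-2)\beta/(1-u^2)^4$. Hence $\beta'$ has the unique maximizer $u_*=-3^{-1/4}$. Put
$$B(u,v)=\frac{\beta(u)\beta(v)}{\beta'(u_*)}.$$
Then $B$ is even in $v$, and
$$\partial_1B\le1\ \text{ with equality only at }(u_*,0),\qquad\partial_2^2B(u_*,0)<0. \tag{4}$$
So $-u+B(u,v)$ is nonincreasing in $u$, and its only critical point is a strict saddle.

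*Proof of Theorem 5.* Let $a_1,a_2,\dots$ list $A$ so that each element appears infinitely often.

**Construction.** Set $X_0=0$, $\sigma_0=1$, and $f(x,y)=-x$ for $x\le0$. Suppose $f$ has been defined on $\{x\le X_{j-1}\}$ and agrees to infinite order with $\mathrm{const}-\sigma_{j-1}x$ on the boundary line. Choose $M_j\ge1$ such that, on this half-plane, $\|\nabla f\|\le M_j$ everywhere and $\partial_yf=0$ for $|y|\ge M_j$. Put
$$w_j=2jM_j,\qquad\sigma_j=j\max\{M_j,\,w_j/a_j\}.$$

Extend $f$ over three consecutive vertical strips, the last ending at $X_j$. The additive constants are fixed by continuity.

1. *Ramp.* On a strip of width $\ell_j$, let $f$ be a smooth concave function of $x$ alone. Its slope passes from $-\sigma_{j-1}$ to $-\sigma_j$ along a rescaled smooth step.
2. *Trough.* On the next strip $|x-c_j|\le R\ell_j$, let
$$f=\mathrm{const}-\sigma_jx+\omega\Big(\frac{x-c_j}{\ell_j}\Big)\frac{w_j^2}{a_j}\,q\Big(\frac y{w_j}\Big).$$
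3. *Bump.* On the next strip $|x-d_j|\le\ell_j$, let
$$f=\mathrm{const}-\sigma_jx+\sigma_j\ell_j\,B\Big(\frac{x-d_j}{\ell_j},\frac y{\ell_j}\Big).$$

Take $\ell_j\ge2j\sigma_j$ so large that $-2\sigma_j\le\partial_xf\le-\sigma_j/2$ on the trough, and $|\partial_x^2f(x,0)|\le1/j$ on the trough and the bump.

The resulting function is smooth, even in $y$ and unbounded below. By (4), $\partial_xf\le0$, with equality only at the strict saddles $(x_j^*,0)$, where $x_j^*=d_j+u_*\ell_j$.

As $\ell_j\to\infty$, all second derivatives on the three strips tend uniformly to zero, except for $\partial_y^2f$ on the trough. The latter is at most $1/a_j$ in absolute value. Enlarging $\ell_j$ therefore gives (c).

**Proof of (a).** Consider a run $(x_t,y_t)$ with (initial) step size $\alpha\in A$. The sequence $(x_t)$ is nondecreasing. Up to and including the first iterate beyond $X_{j-1}$, the choice of $M_j$ gives
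$$|y_t|\le\max\{|y_0|,(1+\alpha)M_j\}. \tag{5}$$

Suppose $x_t\to\infty$. Choose $j$ with $a_j=\alpha$, so large that
$$x_0\le X_{j-1},\qquad j\ge\max\{\alpha,|y_0|,\varepsilon\},\qquad r(1+j^{-2})\le1.$$
By (5), the run leaves $\{x\le X_{j-1}\}$ with $|y|\le w_j$. This bound persists on the ramp, where $y$ is constant, and in the trough, where each step multiplies $y$ by a factor in $[0,1]$.

Every step taken from a point left of the $j$th bump advances $x$ by at most $2j\sigma_j\le\ell_j$. Hence some iterate has $x_t\in[c_j-\ell_j,c_j]$. There, $\nabla f=(-\sigma_j,y_t/\alpha)$ has norm at least $\varepsilon$, so the first trial step is $\alpha$. The trial point is $(x_t+\alpha\sigma_j,0)$. It is accepted, because the decrease in $f$ is at least
$$\alpha\sigma_j^2\ge r\alpha\sigma_j^2(1+j^{-2})\ge r\alpha\|\nabla f(x_t,y_t)\|^2.$$

By symmetry, $y=0$ from then on. For $c_j-\ell_j\le x\le x_j^*$ we have $|\partial_xf(x,0)|\le(x_j^*-x)/j$, and all step sizes are at most $j$. So the run never passes $x_j^*$, a contradiction.

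Thus $(x_t)$ converges, and the run is bounded by (5). On a bounded set, the test (1) holds uniformly for all small step sizes, so $\inf_t\alpha_t>0$. It follows that $\partial_xf(x_t,y_t)\to0$. Every limit point of the run is therefore a saddle $(x_i^*,0)$ with $x_i^*=\lim_t x_t$. There is only one such point, so the run converges to it.

**Proof of (b).** Let $\alpha\notin A$. By Theorem 6(b), it suffices to show that $\Sigma_\alpha$ is null. This set misses the left half-plane and the ramps, where $\nabla^2f\preceq0$. It also misses the trough cores $\{|x-c_j|<\ell_j,\ |y|<w_j\}$, where $\nabla^2f=\operatorname{diag}(0,1/a_j)$.

Cut each trough along the lines $|x-c_j|=\ell_j$, $|y|=w_j$ and $|y|=Rw_j$. Cut each bump strip along $|y|=\ell_j$. On each resulting open rectangle other than a core, $f$ is real analytic, and the Hessian vanishes at some boundary point. There, $\det(\mathrm{Id}-\alpha\nabla^2f)$ is analytic and not identically zero, so its zero set is null. ∎

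## 6 Failure with probability one: the coercive case

To prove Theorem 4, we fold an infinite sequence of troughs and bumps into a bounded region. Lemma 2 supplies the troughs, and it is the only part of the construction that limits smoothness. A narrow channel of infinite length then leads the iterates through the troughs and bumps in turn.

Write points as $\xi=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, and set $L=3/2$.

### 6.1 The troughs and the route

Apply Lemma 2 with $d=n-1$, $k=n$, $Q=y^2/2$ and $\Lambda=\mathbb Q\cap[0,1]$. This is allowed because $1<(n-1)/(n-2)$. Define
$$F_0(x,y)=\omega(\|x\|/R_0)\,q(y)+\kappa h(x,y).$$
Take $R_0\ge1$ large and a rational $\kappa\in(0,1/4]$ small, so that $\kappa\|\nabla^2h\|\le1/4$ and $\|\nabla^2F_0\|\le5/4$.

The function $F_0$ is bounded, even in $y$, and zero on $\{y=0\}$. Its first term equals $y^2/2$ on the support of $h$, and $\kappa|\partial_yh|\le|y|/4$. Hence $y\,\partial_yF_0\ge0$ and $F_0\ge0$ everywhere. Near $p_j$,
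$$F_0=\frac{y^2}{2a_j},\qquad a_j=\frac1{1+\kappa\lambda_j}.$$
The $a_j$ are the rationals of $I=[1/(1+\kappa),1]$, and $I\subset[4/5,1]\subset(1/L,2/L)$.

View the $p_j$ as points of $\mathbb R^{n-1}$. Choose a convergent sequence of distinct points $p_j'\in\mathbb R^{n-1}$, none equal to the limit, with $\|p_j'\|\ge RR_0+1$. Then $F_0$ vanishes near each $(p_j',0)$.

Since $n-1\ge2$, Lemma A.1 gives a bounded, smoothly embedded curve through $p_1,p_1',p_2,p_2',\dots$, in this order, that is straight near each of these points. It has infinite length because $\|p_j-p_j'\|\ge1$. Parametrize it by arc length as $\gamma\colon(0,\infty)\to\mathbb R^{n-1}$, with $\gamma(c_j)=p_j$ and $\gamma(d_j)=p_j'$.

Let $e_1(s),\dots,e_{n-2}(s)$ be a parallel orthonormal frame of the normal bundle of $\gamma$. By the tubular neighborhood theorem, for a small enough smooth function $\rho\colon(0,\infty)\to(0,1]$, the map
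$$(s,z,y)\mapsto\Big(\gamma(s)+\sum_iz_ie_i(s),\ y\Big)$$
identifies $\{s>0,\ \|(z,y)\|<\rho(s)\}$ with a bounded open set $\mathcal N\subset\mathbb R^n$. A point of $\mathcal N$ lies *over* a set $J$ if its coordinate $s$ is in $J$.

Shrink $\rho$ and make it constant near each $c_j$ and $d_j$. We can then choose disjoint closed intervals $T_j$, centered at $c_j$, and $D_j=[d_j-\ell_j,d_j+\ell_j]$ with the following properties:

- Over a neighborhood of each interval, $\mathcal N$ is a straight cylinder and $(s,z,y)$ are Cartesian coordinates.
- $F_0=y^2/(2a_j)$ over a neighborhood of $T_j$, and $F_0=0$ over a neighborhood of $D_j$.
- There is a smooth function $\ell(s)$ with $0<\ell<\rho/4$ that equals $\ell_j$ near $D_j$.

Fix $0<\bar s<\min T_1$ and put
$$\mathcal N'=\{s\ge\bar s/2,\ \|(z,y)\|\le\rho(s)/2\}.$$
Let $\zeta$ be a smooth cutoff on $\mathcal N$, even in $y$, that equals $1$ near $\mathcal N'$ and vanishes outside $\{s\ge\bar s/4,\ \|(z,y)\|\le3\rho(s)/4\}$. If $u$ is smooth on $\mathcal N$ and vanishes for large $s$, then $\zeta u$ extends by zero to a smooth, compactly supported function on $\mathbb R^n$.

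Finally, let $(\pi_j)$ be a locally finite smooth partition of unity on $(0,\infty)$ with bounded supports, such that $\pi_j=1$ near $D_j$ and $\pi_1=1$ on $(0,\bar s]$.

### 6.2 The cost function and its critical points

Let $\varphi(t)=e^{-1/t}$ for $t>0$, and $\varphi(t)=0$ otherwise. Let $\psi\ge0$ be a smooth function of $s$ that vanishes exactly on $\bigcup_j(T_j\cup D_j)$. The profile of the channel is
$$V=\|z\|^2+\psi(s)y^2+\varphi\big(y^2-\ell(s)^2\big)+\varphi(\bar s-s).$$
Let $F_\infty$ be a smooth, radial, coercive function with small Hessian that vanishes on a ball containing $\mathcal N$. Define
$$F=F_0+F_\infty+\sum_j\eta_j\,\zeta\,\pi_j(s)V.$$
We take $\eta_j>0$ so small that the series converges in $C^n(\mathbb R^n)$ and $\|\nabla^2F\|\le4/3$. Near $\mathcal N'$ we have $F=F_0+\eta(s)V\ge0$, where $\eta=\sum_j\eta_j\pi_j>0$.

The floor of this channel is level. We tilt it and add the bumps:
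$$f=F+\sum_j\sigma_jG_j,\qquad G_j=\zeta\cdot\left(\int_s^\infty\pi_j+\ell_j\,B\Big(\frac{s-d_j}{\ell_j},\frac y{\ell_j}\Big)\right).$$
We take $\sigma_j>0$ so small that the series converges in $C^n(\mathbb R^n)$, that $\|\nabla^2f\|\le L$, and that
$$\sigma_j\sup|\partial_1^2B|\le\ell_j. \tag{6}$$
Lemma 5 will impose further upper bounds on the $\sigma_j$. The function $f$ is $C^n$, coercive and even in $y$. Put
$$s_j^*=d_j+u_*\ell_j,\qquad D_j^-=[d_j-\ell_j,\,s_j^*].$$

**Lemma 4.** *In $\mathcal N'$, the zeros of $F$ and the critical points of $F$ both form the set*
$$\mathcal Z=\{s\ge\bar s,\ z=0,\ y=0\}\cup\bigcup_j\{s\in D_j,\ z=0,\ |y|\le\ell_j\},$$
*which lies in the interior of $\mathcal N'$. The critical points of $f$ in $\mathcal N'$ are the points $(s_j^*,0,0)$, and they are strict saddles.*

*Proof.* First let $s\notin\bigcup_jD_j$. For $y\ne0$,
$$y\,\partial_yF\ge y\,\partial_yF_0+2\eta\psi y^2>0,$$
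because either $\psi(s)>0$ or $s\in T_j$ for some $j$. On $\{y=0\}$ we have $F=\eta(s)(\|z\|^2+\varphi(\bar s-s))$. So $\partial_yF$ and $\nabla_zF$ vanish together only if $y=0$ and $z=0$. At such a point, $\partial_sF=-\eta_1\varphi'(\bar s-s)\le0$, with equality exactly when $s\ge\bar s$.

In this region, $f-F$ depends only on $s$, and its derivative is $-\sum_j\sigma_j\pi_j<0$. So $f$ has no critical point there.

Over $D_j$, we have $F=\eta_j(\|z\|^2+\varphi(y^2-\ell_j^2))$ and $\partial_sF=0$. This completes the description of $\mathcal Z$. Moreover, $\partial_sf=\sigma_j(\partial_1B-1)$ there, and the claims about $f$ follow from (4). ∎

### 6.3 A tube that the iterates cannot leave

**Lemma 5.** *If the $\sigma_j$ are small enough, there is a relatively closed set $\mathcal T\subset\mathcal N'$, containing $\mathcal Z$ in its interior, such that for all $\xi\in\mathcal T$ and $\alpha\in I$:*

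*(a) $g_\alpha(\xi)\in\mathcal T$.*

*(b) The closed interval between $s(\xi)$ and $s(g_\alpha(\xi))$ contains none of the intervals $T_i$ and $D_i^-$.*

*(c) If $\xi$ lies over some $T_i$, then $|y|\le\ell(s)$.*

*Proof.* We first treat the untilted step $\xi^+=\xi-\alpha\nabla F(\xi)$.

*The tube.* Let $T_j'$ be the closed middle third of $T_j$. Given $\theta_1\ge\theta_2\ge\dots>0$, let $\theta(s)$ be the continuous function that equals $\theta_1$ before $T_1'$, equals $\theta_j$ between $T_{j-1}'$ and $T_j'$, and is affine on each $T_j'$. Set
$$\mathcal T=\big\{\xi\in\mathcal N':\sqrt{F(\xi)}\le\theta(s(\xi))\big\}.$$
Let $\mathcal T_j$ be the compact part of $\mathcal T$ over $[\max T_{j-1}',\max T_j']$, where the left endpoint is $\bar s/2$ if $j=1$.

On $\mathcal T_j$ we have $F\le\theta_j^2$. By Lemma 4 and compactness, both the distance to $\mathcal Z$ and $\|\nabla F\|$ tend to zero uniformly on $\mathcal T_j$ as $\theta_j\to0$, whatever the other $\theta_i$ are. By taking each $\theta_j$ small, we can thus ensure (c), property (b) for the untilted step, and the following:

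- The segment $[\xi,\xi^+]$ lies in the interior of $\mathcal N'$.
- If this segment has a point over some $T_i'$, then it lies entirely over $T_i$.

Let $\xi\in\mathcal T$ lie over $T_i$. By (c), $F$ agrees to first order at $\xi$ with $y^2/(2a_i)+\eta(s)\|z\|^2$. Therefore
$$\|\nabla F(\xi)\|\ge\mu_i\sqrt{F(\xi)},\qquad\text{where }\ \mu_i^2=\min\Big\{2,\ 4\min_{T_i}\eta\Big\}. \tag{7}$$
We require in addition that $\theta_i<\mu_i|T_i'|/10$ for each $i$.

*Strict invariance.* We claim that $\sqrt{F(\xi^+)}<\theta(s(\xi^+))$, so that $\xi^+$ lies in the interior of $\mathcal T$. If $\nabla F(\xi)=0$, then $\xi^+=\xi\in\mathcal Z$ and the claim is clear.

Otherwise, $F(\xi)>0$. Inequality (2) and $\alpha\in[4/5,1]$ give $F(\xi)-F(\xi^+)\ge\|\nabla F(\xi)\|^2/5$. Hence
$$\sqrt{F(\xi)}-\sqrt{F(\xi^+)}\ge\frac{\|\nabla F(\xi)\|^2}{10\sqrt{F(\xi)}}>0. \tag{8}$$
If the segment has no point over any $T_i'$, then $\theta$ is constant along it, and the claim follows.

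In the remaining case, the segment lies over some $T_i$. By (7), the decrease in (8) is at least $\mu_i\|\nabla F(\xi)\|/10$. The coordinates over $T_i$ are Cartesian and $\alpha\le1$, so $\theta$ changes by at most $\theta_i\|\nabla F(\xi)\|/|T_i'|$. This is smaller than the decrease, which proves the claim.

*Adding the tilt.* Lying in the interior of $\mathcal T$ and satisfying (b) are open conditions on $\xi^+$. Since $\mathcal T_j\times I$ is compact, they persist on $\mathcal T_j$ under any small enough uniform perturbation of $\nabla F$. Only finitely many $\nabla G_i$ are nonzero on a given $\mathcal T_j$, and each $\nabla G_i$ is nonzero on only finitely many $\mathcal T_j$. It therefore suffices to impose finitely many positive upper bounds on each $\sigma_i$. ∎

*Proof of Theorem 4.* Let $\alpha=a_j$. Start at any $\xi_0\in\mathcal T$ with $s(\xi_0)<\min T_1$. By Lemma 5(a), the run stays in $\mathcal T$. We show that its coordinate $s$ never exceeds $s_j^*$.

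Suppose it first does so at iteration $t+1$. By Lemma 5(b), $\xi_t$ lies over $D_j^-$, and some earlier iterate lies over $T_j$. At that earlier iterate, $\partial_yf=y/a_j$ by Lemma 5(c), so the next iterate has $y=0$. By symmetry, $\xi_t$ also has $y=0$.

In the straight cylinder over $D_j$, the step from $\xi_t$ multiplies $z$ by $1-2\alpha\eta_j\in[-1,1]$. By (4) and (6), it increases $s$ by
$$\alpha\sigma_j\Big(1-\partial_1B\Big(\frac{s-d_j}{\ell_j},0\Big)\Big)\le s_j^*-s.$$
This contradicts the choice of $t$.

The run thus stays in the compact set $\mathcal T\cap\{s\le s_j^*\}$. By (2), $\nabla f(\xi_t)\to0$, and so $\xi_{t+1}-\xi_t\to0$. The limit points of the run therefore form a connected set of critical points. By Lemma 4, our compact set contains only finitely many critical points, all of them strict saddles. Hence the run converges to a strict saddle.

The admissible initial points do not depend on $j$. They include a closed ball of some radius $\varrho>0$ around $\bar\xi=(\gamma(\bar s),0)$. The function $\varrho^{-2}f(\bar\xi+\varrho\,\cdot)$ has all the required properties. ∎

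**Remark 3.** The same example applies to the stabilized line-search with $r\le1/4$, since by (2) the first trial step is always accepted. Unlike those of Theorem 2, the strict saddles that capture the runs in Theorems 4 and 5 have a zero Hessian eigenvalue.

## 7 Perspectives

Three questions remain open.

- **The average failure probability in $C^{n+1}$.** Theorem 3 is a topological statement. Under its assumptions, must the average of $P$ over the multiples of $2^{-m}$ in $(0,2/L)$ tend to zero?
- **The scope of the second threshold.** We do not know whether Theorem 4 holds for $n=2$. Nor do we know whether Theorem 3 extends to the line-search, for which the functions $\Phi_t$ can be discontinuous.
- **Morse functions and manifolds.** Our examples have infinitely many critical points, and the thresholds may be lower for coercive Morse functions. On a manifold, $\mathrm Dg_\alpha$ involves the retraction and need not be self-adjoint, so Lemma 1 would need a replacement.

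## Appendix A. About curves through a sequence of points

**Lemma A.1.** *Let $d\ge2$. Let $v_1,v_2,\dots$ be distinct points of $\mathbb R^d$ whose closure $Y$ is compact and totally disconnected, and suppose each $v_i$ is isolated in $Y$. Then there is a bounded, smoothly embedded open arc that passes through $v_1,v_2,\dots$ in this order and is straight near each $v_i$. Every point of the arc precedes some $v_i$.*

*Proof.* A compact totally disconnected set has topological dimension zero. It therefore cannot disconnect a connected open subset of $\mathbb R^d$ when $d\ge2$ (Hurewicz and Wallman, 1941, Thm. IV.4 and its corollaries).

Let $O$ be an open ball containing $Y$. We construct compact smooth arcs $\Gamma_1\subset\Gamma_2\subset\cdots$ with a common initial point, and smoothly embedded closed balls $K_1\subset K_2\subset\cdots$ in $O$, such that:

- $K_i\cap Y=\{v_1,\dots,v_i\}$.
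- $\Gamma_i$ passes through $v_1,\dots,v_i$ in order and is straight near these points.
- $\Gamma_i$ lies in the interior of $K_i$, except for its last point, where it meets $\partial K_i$ transversally.
- $\Gamma_{i+1}\setminus\Gamma_i$ is disjoint from $K_i$.

Start with a small round ball around $v_1$ and a segment through its center. Given $K_i$, the set $O\setminus K_i$ is connected, since the complement of an embedded closed ball in $O\cong\mathbb R^d$ is connected. It remains open and connected after removing the compact set $Y\setminus\{v_{i+1}\}$.

Within this open set, extend $\Gamma_i$ by a simple polygonal arc with rounded corners that runs straight through $v_{i+1}$ and ends shortly after it. This gives $\Gamma_{i+1}$. To obtain $K_{i+1}$, attach to $K_i$ a thin solid tube around the new portion, and round the corners.

The union of the $\Gamma_i$ meets $K_i$ exactly in $\Gamma_i$, and the interiors of the $K_i$ cover this union. With its initial point removed, it is therefore an embedded open arc with the stated properties. ∎
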